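\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{{\sf H}}
\newcommand{\TT}{{\sf T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\SDAb}{SDA$_{\rm b}$}
\newcommand{\dSDAt}{dSDA$_{\rm t}$}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}

\title{Balanced Doubling for Algebraic Riccati Equations with Many Unstable Modes:
Smoothed Conditioning and Mixed Stability in Polylogarithmic Precision}
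\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With many unstable modes and few inputs, the stabilizing solution of a continuous-time algebraic Riccati equation can be exponentially large, and an exponentially small perturbation of $G=BB^{\HH}$ then destroys it. We show that this ill-conditioning typically disappears when $B$ is treated as the datum. Assume that the unstable eigenvalues of $A$ are simple, with polynomially bounded condition numbers, inverse gaps and inverse stability margins. After a Gaussian perturbation of $B$ of inverse polynomial size, the solution has, with high probability, a polynomial relative condition number with respect to $(A,B,C)$. Given the spectral splitting of $A$, a balancing computed in logarithmic precision reduces the problem to a well-conditioned stable one. The proof rests on an identity which bounds the condition number of a Blaschke--Potapov product by the derivatives of a log-determinant. As a consequence, we obtain a randomized solver for all $A,B,C$ of norm at most one, with no further assumptions. With probability $1-\bigO(1/n)$, it returns, to normwise relative error $\varepsilon$, the stabilizing solution for complex data within $\varepsilon$ of the input. It uses $\bigO(n^3\log^2(n/\varepsilon))$ operations and $\bigO(\log^4(n/\varepsilon)\log n)$ bits of precision.
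\end{abstract}

\noindent\textbf{Key words.} continuous-time algebraic Riccati equation, structure-preserving doubling algorithm, balancing, rounding error analysis, smoothed analysis

\smallskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F35, 65F45, 65G50

\section{Introduction}

We consider the continuous-time algebraic Riccati equation (CARE)
\begin{equation}\label{eq:care}
A^{\HH}X+XA-XGX+H=0,\qquad G=BB^{\HH},\quad H=C^{\HH}C,
\end{equation}
with $A\in\CC^{n\times n}$, $B\in\CC^{n\times m}$, $C\in\CC^{l\times n}$ and $m,l\le n$. A matrix is stable if its eigenvalues lie in the open left half-plane. The stabilizing solution $X(A,B,C)$ is the unique Hermitian solution for which $A-GX$ is stable. It exists and is positive semi-definite whenever $(A,B)$ is stabilizable and $A$ has no imaginary eigenvalues \cite{LR,ZDG}. The optimal feedback is $K=B^{\HH}X$.

Dense CAREs are usually solved by the Schur method \cite{Laub} or by the structure-preserving doubling algorithm (SDA) \cite{CFL,LX}; see \cite{BIM} for a survey. For large-scale problems there are low-rank methods such as RADI \cite{RADI}, the decoupled SDA of Guo, Chu, Liang and Lin \cite{GCLL1}, and its truncated version \dSDAt{} \cite{GCLL2}.

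Our starting point is the second experiment in \cite[Section~5]{GCLL2}, where $A$ has $100$ unstable eigenvalues and $B$ is Gaussian with three columns. RADI failed on all instances. After $B$ and $C$ were rescaled, the \dSDAt{} also failed on about two thirds of them. The authors suspected ill-conditioning, suggested that some balancing might be a cure, and left the matter open.

Such problems look hopeless in fixed precision. For an equispaced version of the experiment, $\|X\|$ grows like $(1+\sqrt2)^{4n/m}$, an expression which is about $10^{51}$ for $n=100$ and $m=3$. Yet replacing $G$ by $G+\eta I$ brings the norm below $3/\eta$ (Example~\ref{ex:one}). The classical perturbation theory \cite{Byers,KH,Sun} measures errors in $(A,G,H)$, and backward stability in that sense guarantees no correct digit here unless $\Omega(n)$ bits are carried, for fixed $m$. The loss of accuracy for large $\|X\|$ has long been known \cite{PCK}. Scaling \cite{KLW}, permuted graph bases for the invariant subspace \cite{MP}, and mixed precision refinement \cite{ZZ} are among the techniques for improving accuracy. We know of no earlier solver with a guarantee for $X$, in terms of $(A,B,C)$, that holds for all inputs in polylogarithmic precision.

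In this paper we give such a solver. Its algebraic ingredients are classical. We reflect the unstable eigenvalues with the solution of a Bernoulli equation, as in \cite{AB}. We compute that solution in factored form by Hammarling's method \cite{Ham} for a diagonal matrix, which is also the generalized Schur algorithm for a Pick matrix \cite{KS} and Potapov's factorization \cite{Pot}. What is new is the proof that this computation is accurate, however ill-conditioned the Pick matrix may be.

For $m=1$ the Pick matrix is a scaled Cauchy matrix. Its accurate factorization is due to Demmel \cite{Dem}, and Cauchy formulas also underlie the analysis of single-input pole placement \cite{MX}. For $m\ge2$ the recursion multiplies noncommuting matrices, and cancellation occurs. The error analyses in \cite{CS,SB} bound the backward error in the matrix, which says nothing about its inverse in our situation. Noncommuting products are also the obstacle met in \cite{Shao}, in the study of randomized block Lanczos methods. We control them by a smoothed analysis, in the sense of \cite{SST}.

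\subsection*{Main Contributions}
\begin{enumerate}[(1)]
\item We give a randomized algorithm which is mixed forward--backward stable with respect to $(A,B,C)$ for every normalized input, in polylogarithmic precision (Theorem~\ref{thm:main}). Its cost does not depend on $\|X\|$ or on any condition number, and stabilizability need not be assumed. The backward perturbations are complex, even for real data.

\item When the spectral splitting of $A$ is polynomially conditioned (Definition~\ref{def:regular}) and $B$ carries a small Gaussian perturbation, the CARE is polynomially conditioned with high probability. Given the splitting, the balancing is then accurate in logarithmic precision, and any positive semi-definite matrix with a small residual in the balanced equation yields $X$ to high normwise relative accuracy (Theorem~\ref{thm:forward} and Corollary~\ref{cor:cond}). This supplies a balancing of the kind suggested in \cite{GCLL2}.

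\item Both results follow from Theorem~\ref{thm:growth}. Under the assumptions in (2), the Blaschke--Potapov product of the unstable modes has a polynomial condition number away from its zeros and poles, although its determinant may be exponentially small. This also determines $\|X\|$ up to polynomial factors (Theorem~\ref{thm:size}).
\end{enumerate}

We have not optimized the exponents in the polynomial bounds, and we report no numerical experiments. We also do not claim that a rounded feedback is stabilizing, since closed-loop eigenvalues can be far more sensitive than $X$ and $K$ \cite{MX}.

\subsection*{Organization}
Section~\ref{sec:prelim} treats CAREs with a stable coefficient matrix. Section~\ref{sec:comp} describes the balancing and the algorithm. We bound the growth factor in Section~\ref{sec:growth} and analyze the errors in Section~\ref{sec:error}. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:real} and~\ref{app:round} contain two longer proofs.

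\subsection*{Notations}
The superscripts $\TT$ and $\HH$ denote the transpose and the conjugate transpose, $\|\cdot\|$ and $\|\cdot\|_F$ the $2$-norm and the Frobenius norm, and $\cond M=\|M\|\|M^{-1}\|$. Direct sums and Kronecker products are written $\oplus$ and $\otimes$.

Throughout, $\kappa\ge\max\{n,2\}$ is a parameter and $c$ is an absolute constant which may change from line to line. We write $a\lesssim b$ if $a\le\kappa^c b$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We call $\eta$ \emph{small} if $\eta\le\kappa^{-c}$ for a sufficiently large absolute $c$. We use the standard model of floating-point arithmetic without overflow or underflow \cite{Hig}. As in \cite{BGKS}, Gaussian variables can be sampled to working precision.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}\label{def:regular}
The matrix $A$ is \emph{$\kappa$-regular} if $A=W(\Lambda\oplus A_s)W^{-1}$ with $\Lambda=\diag(\lambda_1,\dots,\lambda_p)$, $0\le p\le n$, and
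\[
\|A\|,\|W\|,\|W^{-1}\|\le\kappa,\quad \re\lambda_i\ge\frac1\kappa,\quad
|\lambda_i-\lambda_j|\ge\frac1\kappa\ \ (i\ne j),\quad
\sup_{\re z\ge0}\|(zI-A_s)^{-1}\|\le\kappa .
\]
We fix such a splitting. Let $B_u$ consist of the first $p$ rows $b_1,\dots,b_p$ of $W^{-1}B$, and $B_s$ of the others. The triple $(A,B,C)$ is \emph{$\kappa$-regular} if also $\|B\|,\|C\|\le\kappa$ and $\|b_i\|\ge1/\kappa$ for all $i$.

A triple $(F,B,C)$ is \emph{$\kappa$-stable} if $\|F\|$, $\|B\|$, $\|C\|$ and $\sup_{\re z\ge0}\|(zI-F)^{-1}\|$ are at most $\kappa$.
\end{definition}

Regularity allows $\|X\|$ to be exponential in $\kappa$. Stable triples, in contrast, cause no difficulty. The next two lemmas record this by standard arguments.

\begin{lemma}\label{lem:stable}
Let $(F,B,C)$ be $\kappa$-stable, $Z=X(F,B,C)$ and $F_c=F-BB^{\HH}Z$. Let $\eta$ be small, and write $\mathcal R(\Xi)=F^{\HH}\Xi+\Xi F-\Xi BB^{\HH}\Xi+C^{\HH}C$.
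\begin{enumerate}[\rm(a)]
\item $\|Z\|\lesssim\|C\|^2$, and $Q=\int_0^\infty e^{tF_c^{\HH}}e^{tF_c}\,dt$ satisfies $\|Q\|\lesssim1$.
\item If $\wt Z\ge0$ and $\|\mathcal R(\wt Z)\|\le\eta$, then $\|\wt Z-Z\|\lesssim\eta$.
\item Perturbations of $F,B,C$ of norm at most $\eta$ change $Z$ by $\lesssim\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\dot x=Fx+Bv$, with $x(0)=x_0$ a unit vector. The resolvent of $F$ at $\mathrm i\omega$ has norm at most $\kappa$, and at most $2/|\omega|$ for $|\omega|\ge2\kappa$. By Plancherel's theorem and causality, there is $a\lesssim1$ with
\begin{equation}\label{eq:l2}
\int_0^t\|x\|^2\le a\Big(1+\int_0^t\|v\|^2\Big)\qquad(t\ge0).
\end{equation}
For Hermitian $\Xi$, completing the square gives
\begin{equation}\label{eq:square}
\frac{d}{dt}\,x^{\HH}\Xi x=x^{\HH}\mathcal R(\Xi)x-\|Cx\|^2-\|v\|^2+\|v+B^{\HH}\Xi x\|^2 .
\end{equation}

(a) Integrate \eqref{eq:square} with $\Xi=Z$. The choice $v=0$ gives $x_0^{\HH}Zx_0\le a\|C\|^2$. The choice $v=-B^{\HH}Zx$ gives $\int_0^\infty\|v\|^2\le\|Z\|$, so $\|Q\|\le a(1+\|Z\|)$.

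(b) Put $E=\wt Z-Z$. For $v=-B^{\HH}Zx$, subtracting the two instances of \eqref{eq:square} gives $\frac d{dt}x^{\HH}Ex\ge-\eta\|x\|^2$. Hence $E\le\eta Q$ and $\|\wt Z\|\lesssim1$. For $v=-B^{\HH}\wt Zx$, \eqref{eq:square} and $\wt Z\ge0$ give $\int_0^t\|v\|^2\le\|\wt Z\|+\eta\int_0^t\|x\|^2$. As $a\eta\le1/2$, \eqref{eq:l2} yields $\int_0^\infty\|x\|^2\le2a(1+\|\wt Z\|)$, so $x\to0$. On this trajectory $\frac d{dt}x^{\HH}Ex\le\eta\|x\|^2$, and thus $E\ge-2a(1+\|\wt Z\|)\eta I$.

(c) The perturbed triple is $2\kappa$-stable. By (a), its solution has residual $\lesssim\eta$ in the original equation, and (b) applies.
\end{proof}

For a stable triple, the SDA with shift $1$ reads as follows \cite{CFL,GCLL1}. With $U_0=(F-I)^{-1}B$, $V_0=(F-I)^{-\HH}C^{\HH}$ and $Y_0=B^{\HH}V_0$, start from
\begin{gather*}
A_0=I+2(F-I)^{-1}-2U_0(I+Y_0Y_0^{\HH})^{-1}Y_0V_0^{\HH},\\
G_0=2U_0(I+Y_0Y_0^{\HH})^{-1}U_0^{\HH},\qquad H_0=2V_0(I+Y_0^{\HH}Y_0)^{-1}V_0^{\HH},
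\end{gather*}
and iterate
\begin{equation}\label{eq:sda}
\begin{aligned}
A_{k+1}&=A_k(I+G_kH_k)^{-1}A_k,\qquad G_{k+1}=G_k+A_k(I+G_kH_k)^{-1}G_kA_k^{\HH},\\
H_{k+1}&=H_k+A_k^{\HH}H_k(I+G_kH_k)^{-1}A_k .
\end{aligned}
\end{equation}
Let $Y=X(F^{\HH},C^{\HH},B^{\HH})$ and $R=(F_c-I)^{-1}(F_c+I)$. It is known \cite{CFL,LX} that $0\le G_k\le Y$, $0\le H_k\le Z$ and
\begin{equation}\label{eq:sdafacts}
A_k=(I+G_kZ)R^{2^k},\qquad Z-H_k=(R^{2^k})^{\HH}(Z+ZG_kZ)R^{2^k}.
\end{equation}

\begin{lemma}\label{lem:sda}
For a $\kappa$-stable triple and $0<\eta<1/2$, the SDA computes $Z$ with error at most $\eta$ in $\bigO(\log(\kappa/\eta))$ steps, using $\bigO(\log^2(\kappa/\eta))$ bits of precision.
\end{lemma}

\begin{proof}
From $F_c^{\HH}Q+QF_c=-I$ we get $\|Q^{-1}\|\le2\|F_c\|\lesssim1$ and
\[
Q-R^{\HH}QR=2(F_c-I)^{-\HH}(F_c-I)^{-1}\ge\kappa^{-c}Q .
\]
So $\|R^j\|^2\lesssim(1-\kappa^{-c})^j$. Since $\|Y\|,\|Z\|\lesssim1$, \eqref{eq:sdafacts} shows that all exact iterates have norm $\lesssim1$, and that $\|Z-H_k\|\le\eta/2$ for some $k=\bigO(\log(\kappa/\eta))$. Also $\|(I+G_kH_k)^{-1}\|\le1+\|G_k\|\|H_k\|\lesssim1$.

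Hence, within distance $\kappa^{-c}$ of an exact iterate, the map \eqref{eq:sda} has Lipschitz constant at most $\kappa^c$. With inverses computed by Householder QR and unit roundoff $\mathbf u$, one step commits an error of at most $\kappa^c\mathbf u$, and so does the initialization. The error after $k$ steps is therefore at most $(k+1)\kappa^{c(k+1)}\mathbf u$, provided this number stays below $\kappa^{-c}$. The stated precision ensures this and makes it at most $\eta/2$.
\end{proof}

To treat arbitrary $A$ we use the following result of Banks, Garza-Vargas, Kulkarni and Srivastava.

\begin{lemma}[{\cite[Theorem~1.6]{BGKS}}]\label{lem:eig}
There is a randomized algorithm which, given $\|A\|\le1$ and $\delta>0$, returns with probability $1-\bigO(1/n)$ a diagonal $D$ and an invertible $W$ with $\|A-WDW^{-1}\|\le\delta$ and $\cond W\le32n^{2.5}/\delta$. It uses $\bigO(n^3\log^2(n/\delta))$ operations and $\bigO(\log^4(n/\delta)\log n)$ bits of precision.
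\end{lemma}

\section{Computational Issues}\label{sec:comp}

In this section $(A,B,C)$ is $\kappa$-regular and the arithmetic is exact.

\subsection{Balancing}

Let $\alpha_k=\sqrt{2\re\lambda_k}$. Starting from the rows $g_i^{(1)}=b_i$, define for $k=1,\dots,p$
\begin{equation}\label{eq:g}
\nu_k=\|g_k^{(k)}\|,\qquad q_k=g_k^{(k)}/\nu_k,\qquad g_i^{(k+1)}=g_i^{(k)}\beta_k(\lambda_i)\quad(i>k),
\end{equation}
where
\begin{equation}\label{eq:beta}
\beta_k(z)=I_m-\frac{\alpha_k^2}{z+\bar\lambda_k}\,q_k^{\HH}q_k,\qquad
\beta_k(z)^{-1}=I_m+\frac{\alpha_k^2}{z-\lambda_k}\,q_k^{\HH}q_k=\beta_k(-\bar z)^{\HH}.
\end{equation}
The matrix $\beta_k(z)$ multiplies $q_k^{\HH}$ by $(z-\lambda_k)/(z+\bar\lambda_k)$ and fixes its orthogonal complement. Thus $\|\beta_k(z)\|\le1$ for $\re z\ge0$. It is invertible at $\lambda_i$ for $i\ne k$, so all $\nu_k>0$. Define also the columns
\begin{equation}\label{eq:h}
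h_j^{(j)}=\alpha_j^2q_j^{\HH}/\nu_j,\qquad h_j^{(k)}=\beta_k(\lambda_j)^{-1}h_j^{(k-1)}\quad(k>j),
\end{equation}
and the lower triangular $p\times p$ matrices $L$ and $T$ with
\begin{equation}\label{eq:LT}
L_{ik}=\frac{\alpha_k\,g_i^{(k)}q_k^{\HH}}{\lambda_i+\bar\lambda_k}\quad(i\ge k),\qquad
T_{jj}=\frac{\alpha_j}{\nu_j},\qquad
T_{kj}=\frac{\alpha_k\,q_kh_j^{(k-1)}}{\lambda_j-\lambda_k}\quad(k>j).
\end{equation}
Let $\wh B_u$ have the rows $\hat b_k=\alpha_kq_k$. Let $\wh\Lambda$ be lower triangular, with $\wh\Lambda_{kk}=\lambda_k$ and $\wh\Lambda_{kj}=\hat b_k\hat b_j^{\HH}$ for $k>j$. Each update is an inner product followed by a vector addition, so all these quantities cost $\bigO(p^2m)$ operations.

\begin{lemma}\label{lem:alg}
We have $h_j^{(k)}=\sum_{a=j}^k\hat b_a^{\HH}T_{aj}$ and
\[
B_u=L\wh B_u,\qquad \Lambda L=L\wh\Lambda,\qquad \wh\Lambda+\wh\Lambda^{\HH}=\wh B_u\wh B_u^{\HH},\qquad T=L^{-1}.
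\]
In particular, $P=LL^{\HH}>0$ is the Pick matrix with entries $b_ib_j^{\HH}/(\lambda_i+\bar\lambda_j)$.
\end{lemma}

\begin{proof}
The third displayed identity follows from the definition of $\wh\Lambda$. Since $g_i^{(k+1)}=g_i^{(k)}-L_{ik}\hat b_k$ and $g_i^{(i)}=L_{ii}\hat b_i$, we have $g_i^{(k)}=\sum_{a=k}^iL_{ia}\hat b_a$. For $k=1$ this is $B_u=L\wh B_u$. Multiplying it by $\hat b_k^{\HH}$ gives
\[
(\lambda_i+\bar\lambda_k)L_{ik}=(\lambda_k+\bar\lambda_k)L_{ik}+\sum_{a>k}L_{ia}\wh\Lambda_{ak},
\]
which is $\Lambda L=L\wh\Lambda$. Next, $h_j^{(k)}=h_j^{(k-1)}+\hat b_k^{\HH}T_{kj}$ gives the formula for $h_j^{(k)}$. Then $(\lambda_j-\lambda_k)T_{kj}=\sum_{a<k}\wh\Lambda_{ka}T_{aj}$, that is, $T\Lambda=\wh\Lambda T$. So $LT$ commutes with $\Lambda$ and is diagonal, and its diagonal entries are $1$. Finally, the identities imply $\Lambda P+P\Lambda^{\HH}=B_uB_u^{\HH}$.
\end{proof}

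The balancing transformation is $S=(T\oplus I)W^{-1}$. Put $J=I_p\oplus0$ and
\begin{equation}\label{eq:F}
F=\begin{bmatrix}-\wh\Lambda^{\HH}&0\\-B_s\wh B_u^{\HH}&A_s\end{bmatrix},\qquad
\wh B=\begin{bmatrix}\wh B_u\\B_s\end{bmatrix},\qquad \wh C=CW(L\oplus I).
\end{equation}

\begin{theorem}\label{thm:bal}
The triple $(F,\wh B,\wh C)$ is $\kappa^c$-stable, and $\|\wh C\|\lesssim\|C\|$. With $Z=X(F,\wh B,\wh C)$,
\begin{equation}\label{eq:X}
X=S^{\HH}(J+Z)S,\qquad K=\wh B^{\HH}(J+Z)S .
\end{equation}
If $p\ge1$, then $1\lesssim\|T\|\asymp\|S\|\asymp\|K\|\asymp\|X\|^{1/2}$.
\end{theorem}

\begin{proof}
We have $\|L\|_F^2=\tr P\lesssim1$ and $\|\wh B_u\|_F^2=\sum\alpha_k^2\lesssim1$, which bounds the norms in \eqref{eq:F}. For $\re z\ge0$, the triangular matrix $M=zI+\wh\Lambda^{\HH}$ satisfies $M+M^{\HH}\ge0$. Hence $M^{-1}+M^{-\HH}\ge0$. The diagonal entries of this last matrix are at most $2\kappa$, so all its entries are bounded by $2\kappa$. Above the diagonal they are the entries of $M^{-1}$. Thus $\|M^{-1}\|\lesssim1$, and $\|(zI-F)^{-1}\|\lesssim1$ by block triangularity.

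By Lemma~\ref{lem:alg}, $S$ transforms $(A,B,C)$ into $(\wh A,\wh B,\wh C)$ with $\wh A=\wh\Lambda\oplus A_s$, and
\[
\wh A^{\HH}J+J\wh A-J\wh B\wh B^{\HH}J=0,\qquad F=\wh A-\wh B\wh B^{\HH}J .
\]
So $J+Z$ solves the CARE of $(\wh A,\wh B,\wh C)$, with the stable closed-loop matrix $F-\wh B\wh B^{\HH}Z$. This proves \eqref{eq:X}.

Let $p\ge1$. Then $\|T\|\ge1/\|L\|\gtrsim1$, so $\|S\|\asymp\|T\|$. From $Z\ge0$ and $\|Z\|\lesssim1$ we get $\|X\|\asymp\|T\|^2$ and $\|K\|\lesssim\|T\|$. For the eigenvector $w=We_j$ with $j\le p$, \eqref{eq:care} gives $\|Kw\|^2\ge\alpha_j^2w^{\HH}Xw\ge\alpha_j^2\|Te_j\|^2$. Hence $\|K\|\gtrsim\|T\|$.
\end{proof}

\subsection{Algorithm \SDAb}

The input consists of $W$, $W^{-1}$, $\Lambda$, $A_s$, $B$ and $C$.
\begin{enumerate}
\item \texttt{Compute} $B_u$ and $B_s$, and then $L$, $T$, $\wh B_u$ and $\wh\Lambda$ by \eqref{eq:g}--\eqref{eq:LT}.
\item \texttt{Construct} $F$, $\wh B$ and $\wh C$ by \eqref{eq:F}.
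\item If $C=0$, \texttt{set} $Z=0$. Otherwise \texttt{choose} $s$ within a factor two of $\|C\|_F$, \texttt{compute} $Z_1=X(F,s\wh B,\wh C/s)$ by doubling, and \texttt{set} $Z=s^2Z_1$.
\item \texttt{Compute} $S$, and \texttt{return} $X$ and $K$ from \eqref{eq:X}.
\end{enumerate}
Neither $G$ nor $P$ is formed, and $T$ is obtained from its own recursion instead of by inverting $L$. The scaling by $s$ matters only when $p=0$ and $C$ is tiny.

\begin{remark}
For large sparse $A$, only the first $p$ columns $W_1$ of $W$ and the first $p$ rows $\Upsilon$ of $W^{-1}$ are needed. Indeed,
\begin{gather*}
WFW^{-1}=A-\big[W_1(\Lambda+\wh\Lambda^{\HH})+(B-W_1B_u)\wh B_u^{\HH}\big]\Upsilon,\\
W\wh B=B+W_1(\wh B_u-B_u),\qquad \wh CW^{-1}=C+CW_1(L-I)\Upsilon .
\end{gather*}
So the balanced equation is similar to one whose coefficient matrix is a stable update of $A$ of rank at most $p$. Low-rank methods such as the \dSDAt{} can be applied to it.
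\end{remark}

\section{The Growth Factor}\label{sec:growth}

The accuracy of Step~1 depends on the Blaschke--Potapov products
\[
\Theta_0=I_m,\qquad \Theta_k(z)=\beta_1(z)\cdots\beta_k(z).
\]
By \eqref{eq:g} and \eqref{eq:beta},
\begin{equation}\label{eq:interp}
g_i^{(k)}=b_i\Theta_{k-1}(\lambda_i)\ \ (i\ge k),\qquad b_i\Theta_k(\lambda_i)=0\ \ (i\le k),\qquad \Theta_k(-\bar z)^{\HH}=\Theta_k(z)^{-1}.
\end{equation}
Forward substitution in $(zI-\wh\Lambda)x=\wh B_uw$ shows that $w+\sum_{a\le k}\hat b_a^{\HH}x_a=\beta_k^{-1}\cdots\beta_1^{-1}w$. Hence $\Theta_p^{-1}=I+\wh B_u^{\HH}(zI-\wh\Lambda)^{-1}\wh B_u$. Lemma~\ref{lem:alg} and \eqref{eq:interp} then give the familiar realizations
\begin{equation}\label{eq:real}
\begin{aligned}
\Theta_p(z)^{-1}&=I+B_u^{\HH}P^{-1}(zI-\Lambda)^{-1}B_u=I+\sum_{j\le p}\frac{h_j^{(p)}b_j}{z-\lambda_j},\\
\Theta_p(z)&=I-B_u^{\HH}(zI+\Lambda^{\HH})^{-1}P^{-1}B_u .
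\end{aligned}
\end{equation}
The same formulas hold for $\Theta_k$, with the data of the first $k$ modes.

\begin{definition}
Let $r$ be one third of the least distance between the $2p$ points $\lambda_i,-\bar\lambda_i$, so that $r\asymp1$. Let $\Omega$ be the set of $z\in\CC$ at distance at least $r$ from all of them. The \emph{growth factor} is
\[
\rho=\max_{0\le k\le p}\ \sup_{z\in\Omega}\ \cond\Theta_k(z),
\]
with $\rho=1$ if $p=0$. A $\kappa$-regular triple is \emph{$\kappa$-tame} if $\rho\le\kappa$.
\end{definition}

For $m=1$ we have $\rho=1$. For $m\ge2$, estimating the factors one by one gives only $\rho\le\kappa^{cp}$, and exponential growth does occur for parallel $b_i$. A small random perturbation removes it.

\begin{theorem}\label{thm:growth}
Let $A$ be $\kappa$-regular, $\|B_0\|,\|C\|\le\kappa$, and $\sigma,\delta\in(0,1]$. Let $B=B_0+\sigma\Gamma$, where either
\begin{enumerate}[\rm(i)]
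\item the real and imaginary parts of the entries of $\Gamma$ are independent standard Gaussians; or
\item $A$ and $B_0$ are real, conjugate eigenvalues are adjacent in $\Lambda$, and the entries of $\Gamma$ are independent real standard Gaussians.
\end{enumerate}
Then $(A,B,C)$ is $(\kappa/(\sigma\delta))^c$-tame with probability at least $1-\delta$. The exponent $c$ is absolute; in particular, it does not depend on $p$ or $m$.
\end{theorem}

The factors $\beta_k$ are strongly dependent, and we do not estimate their product directly. Instead, we express conjugation by $\Theta_k(z)$ through the derivatives of a scalar function. Formulas of this general type are familiar for the tau functions of isomonodromic deformations \cite{JMU}.

Fix $k$, and let $\Lambda$, $B_u$, $P$ and $\Theta$ refer to the first $k$ modes until the end of the proof of Theorem~\ref{thm:growth}. For $U\in\CC^{k\times m}$ and $V\in\CC^{m\times k}$ define the bilinear map
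\[
\mathcal P(U,V)=\bigg[\frac{(UV)_{ij}}{\lambda_i+\bar\lambda_j}\bigg]_{i,j=1}^k .
\]
The function $\phi=\log\det\mathcal P$ is holomorphic near $(B_u,B_u^{\HH})$. Let $\phi'$ and $\phi''$ be its complex linear and bilinear derivatives at that point.

\begin{lemma}\label{lem:id}
Let $(U,V)=(B_u,B_u^{\HH})$, $z\in\Omega$, $D_1=(zI-\Lambda)^{-1}$ and $D_2=(zI+\Lambda^{\HH})^{-1}$. For $M,N\in\CC^{m\times m}$ define the directions
\begin{gather*}
d_1=(D_1UM,\,-MVD_2),\qquad d_2=(\Lambda UN,\,NV\Lambda^{\HH}),\\
d_3=(-\Lambda D_1UMN,\,NMVD_2\Lambda^{\HH}).
\end{gather*}
Then
\begin{equation}\label{eq:id}
\tr\big(M\,\Theta(z)N\Theta(z)^{-1}\big)=\tr(MN)+\phi''[d_1,d_2]-\phi'[d_3].
\end{equation}
\end{lemma}

\begin{proof}
Let $P_a$ be the derivative of $\mathcal P$ along $d_a$, and $P_{12}$ the mixed derivative along $d_1$ and $d_2$. Since
\[
\frac1{z-\lambda_i}-\frac1{z+\bar\lambda_j}=\frac{\lambda_i+\bar\lambda_j}{(z-\lambda_i)(z+\bar\lambda_j)},
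\]
we have $P_1=D_1UMVD_2$. Likewise $P_2=UNV$. Using $\frac{\lambda_i}{\lambda_i+\bar\lambda_j}+\frac{\bar\lambda_j}{\lambda_i+\bar\lambda_j}=1$ entrywise,
\[
P_{12}=\mathcal P(D_1UM,NV\Lambda^{\HH})-\mathcal P(\Lambda UN,MVD_2)=D_1UMNV-UNMVD_2+P_3 .
\]
Now $\phi'[d_3]=\tr(P^{-1}P_3)$ and $\phi''[d_1,d_2]=\tr(P^{-1}P_{12})-\tr(P^{-1}P_1P^{-1}P_2)$. By \eqref{eq:real}, $VP^{-1}D_1U=\Theta^{-1}-I$ and $VD_2P^{-1}U=I-\Theta$. Therefore
\[
\phi''[d_1,d_2]-\phi'[d_3]=\tr\big(MN(\Theta^{-1}-I)\big)-\tr\big(NM(I-\Theta)\big)-\tr\big(M(I-\Theta)N(\Theta^{-1}-I)\big).
\]
On expansion, the terms containing only one of $\Theta$ and $\Theta^{-1}$ cancel. What remains is $\tr(M\Theta N\Theta^{-1})-\tr(MN)$.
\end{proof}

The determinant of $P$ may be extremely small, but \eqref{eq:id} involves only its logarithmic derivatives. At a random point, these are controlled by the degree alone.

\begin{lemma}\label{lem:anti}
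Let $\tau\neq0$ be a polynomial of degree at most $d$ on $\mathbb R^\ell$, and let $x$ be Gaussian with arbitrary mean and covariance $\sigma^2I$. Put $\xi=\sigma\delta/(d\ell^2)$. With probability at least $1-\delta$, we have $\tau(x)\ne0$ and
\[
|\partial_a\log\tau(x)|\le d/\xi,\qquad |\partial_a\partial_b\log\tau(x)|\le2d/\xi^2\qquad\text{for all }a,b.
\]
\end{lemma}

\begin{proof}
For a unit vector $v$ write $x=y+tv$ with $y\perp v$, and condition on $y$. Almost surely $t\mapsto\tau(y+tv)$ is a nonzero polynomial, with at most $d$ complex roots $\zeta_i$. The density of $t$ is at most $1/(\sqrt{2\pi}\sigma)$, so $|t-\zeta_i|\ge\xi$ for all $i$, except with probability at most $d\xi/\sigma$. In that case
\[
|\partial_v\log\tau|=\Big|\sum_i\frac1{t-\zeta_i}\Big|\le\frac d\xi,\qquad
|\partial_v^2\log\tau|=\Big|\sum_i\frac1{(t-\zeta_i)^2}\Big|\le\frac d{\xi^2}.
\]
Take a union bound over the at most $\ell^2$ directions $e_a$ and $v=(e_a+e_b)/\sqrt2$, $a<b$, and use $\partial_a\partial_b=\partial_v^2-(\partial_a^2+\partial_b^2)/2$.
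\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Replace $\kappa$ by $\kappa/(\sigma\delta)$, so that $\sigma,\delta\ge1/\kappa$. By Markov's inequality, $\|B\|\lesssim1$ except with probability $\delta/3$. The rows of $W^{-1}$ have norm at least $1/\kappa$. So the real or the imaginary part of the first entry of $b_i$ is Gaussian with standard deviation at least $\sigma/(\sqrt2\kappa)$. Hence all $\|b_i\|\gtrsim1$, except with probability $\delta/3$.

Let $\Upsilon_k$ consist of the first $k$ rows of $W^{-1}$. It has a right inverse of norm at most $\kappa$. Put $d(\Delta)=(\Upsilon_k\Delta,(\Upsilon_k\Delta)^{\HH})$. The function $\tau_k(B)=\det\mathcal P(d(B))$ is a polynomial of degree $2k$ in the at most $2nm$ real coordinates of $B$, and it is nonzero by Lemma~\ref{lem:alg}. Apply Lemma~\ref{lem:anti} to each $\tau_k$, with failure probability $\delta/(3n)$. Altogether, with probability at least $1-\delta$, the triple is $\kappa^c$-regular and for every $k$
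\begin{equation}\label{eq:der}
|\phi'[d(\Delta)]|\lesssim\|\Delta\|,\qquad |\phi''[d(\Delta),d(\Delta')]|\lesssim\|\Delta\|\|\Delta'\| .
\end{equation}
Here $\Delta$ and $\Delta'$ are arbitrary complex matrices in case (i), and arbitrary real matrices in case (ii).

In case (i), every direction $(\dot U,\dot V)$ equals $(E_1,E_1^{\HH})+\mathrm i(E_2,E_2^{\HH})$, where $E_1=(\dot U+\dot V^{\HH})/2$ and $E_2=(\dot U-\dot V^{\HH})/(2\mathrm i)$. Each $(E,E^{\HH})$ is some $d(\Delta)$ with $\|\Delta\|\le\kappa\|E\|$. By complex linearity, $\phi'$ and $\phi''$ therefore have norm $\lesssim1$. For $z\in\Omega$ and $\|M\|,\|N\|\le1$, the three directions of Lemma~\ref{lem:id} have norm $\lesssim1$. Thus \eqref{eq:id} gives $\|\Theta(z)N\Theta(z)^{-1}\|\lesssim1$. The maximum of the left-hand side over $\|N\|\le1$ is $\cond\Theta(z)$, attained at a matrix of rank one. Hence $\rho\lesssim1$.

In case (ii), \eqref{eq:der} controls only half of the directions. Appendix~\ref{app:real} completes the proof by a symmetry argument.
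\end{proof}

A first consequence is that the spectrum of $A$ and the number of inputs essentially determine $\|X\|$. The lower bound below is in the spirit of the multivariable sensitivity integrals \cite{Chen}. Theorem~\ref{thm:growth} shows that it is typically attained, up to polynomial factors.

\begin{theorem}\label{thm:size}
Let $(A,B,C)$ be $\kappa$-regular with $p\ge1$. Then
\[
\mu^{2/m}\lesssim\|X\|\lesssim\rho^2\mu^{2/m},\qquad\text{where}\quad
\mu=\max_{j}\prod_{i\ne j}\bigg|\frac{\lambda_j+\bar\lambda_i}{\lambda_j-\lambda_i}\bigg|\ge1 .
\]
\end{theorem}

\begin{proof}
If $f(z)=I+\sum_jR_j/(z-\lambda_j)$, then Cauchy's formula gives $\sup_\Omega\|f\|\asymp1+\max_j\|R_j\|$. The column $t_j=Te_j$ satisfies $\wh\Lambda t_j=\lambda_jt_j$, so $\alpha_j^2\|t_j\|^2=\|\wh B_u^{\HH}t_j\|^2=\|h_j^{(p)}\|^2$. By \eqref{eq:real} and Theorem~\ref{thm:bal}, $\sup_\Omega\|\Theta_p^{-1}\|\asymp\|T\|\asymp\|X\|^{1/2}$. The same estimate for $1/\det\Theta_p=\prod_i(z+\bar\lambda_i)/(z-\lambda_i)$ gives $\sup_\Omega|\det\Theta_p|^{-1}\asymp\mu$. It remains to note that on $\Omega$
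\[
|\det\Theta_p|^{-1/m}\le\|\Theta_p^{-1}\|\le\rho\,|\det\Theta_p|^{-1/m}.\qedhere
\]
\end{proof}

\section{Error Analysis for \SDAb}\label{sec:error}

If $f$ and $g$ are matrix functions analytic on a closed disc, then $\|f\|\|g\|=\|f\otimes g\|$ attains its maximum on the boundary. We use this maximum principle on the discs $|z-\lambda_i|\le r$, whose boundaries lie in $\Omega$. It gives
\begin{equation}\label{eq:mp}
\cond\Theta_k(\lambda_i)\le\rho\quad(i>k),\qquad
\cond\big(\beta_{j+1}(\lambda_j)\cdots\beta_k(\lambda_j)\big)\le\rho^2\quad(k>j),
\end{equation}
since the second product equals $\Theta_j^{-1}\Theta_k$ on the boundary.

An error in one $q_k$ changes all later factors $\beta_i$, so errors could compound exponentially. The next lemma rules this out. Its proof is a finite-dimensional form of the usual small-norm argument for Riemann--Hilbert problems.

\begin{lemma}\label{lem:pert}
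Let $\|b_i'-b_i\|\le\eta\|b_i\|$ for $i\le k$, where $6p\rho\eta\le1$. Let $\Theta_k'$ be the product built from the $\lambda_i$ and $b_i'$, and put $\Psi=\Theta_k^{-1}\Theta_k'$. Then
\[
\|\Psi(z)^{\pm1}-I\|\le6p\rho\eta
\]
for $z\in\Omega$ and for $z=\lambda_i$, $i>k$. In particular, $\cond\Theta_k'(\lambda_i)\le4\rho$ for $i>k$.
\end{lemma}

\begin{proof}
The rational function $\Psi$ equals $I$ at infinity, and has at most simple poles at $\lambda_i$ and $-\bar\lambda_i$, $i\le k$. By \eqref{eq:interp}, $\Psi(-\bar z)^{\HH}=\Psi(z)^{-1}$. Thus $\omega:=\sup_\Omega\|\Psi\|=\sup_\Omega\|\Psi^{-1}\|$, and $\omega$ is finite.

By \eqref{eq:real} and $b_i'\Theta_k'(\lambda_i)=0$, the residue of $\Psi$ at $\lambda_i$ is $h_i^{(k)}(b_i-b_i')\Theta_k'(\lambda_i)$. Apply the maximum principle to $(z-\lambda_i)\Theta_k^{-1}$ and $\Theta_k'=\Theta_k\Psi$. The norm of the residue is then at most
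\[
\eta\,\|h_i^{(k)}b_i\|\,\|\Theta_k'(\lambda_i)\|\le\eta r\max_{|z-\lambda_i|=r}\|\Theta_k^{-1}\|\|\Theta_k'\|\le\eta r\rho\omega .
\]
Now exchange the two sets of data, and use $\|b_i'-b_i\|\le2\eta\|b_i'\|$ and $\|\Theta_k'^{-1}\|\le\omega\|\Theta_k^{-1}\|$ on $\Omega$. The residue of $\Psi^{-1}$ at $\lambda_i$ has norm at most $2\eta r\rho\omega$. By symmetry, so does the residue of $\Psi$ at $-\bar\lambda_i$.

Summing the partial fractions, $\|\Psi-I\|\le3p\rho\eta\omega\le\omega/2$ on $\Omega$. Hence $\omega\le2$, and the bound follows on $\Omega$, for $\Psi^{-1}$ by symmetry. For $i>k$, both $\Psi$ and $\Psi^{-1}$ are analytic on the disc around $\lambda_i$, so the bound extends to its center. The last claim follows from \eqref{eq:mp}.
\end{proof}

Computed quantities are marked with a tilde.

\begin{lemma}\label{lem:round}
Let $(A,B,C)$ be $\kappa$-tame and $\eta$ small. Run \eqref{eq:g}--\eqref{eq:LT} with unit roundoff at most $\eta$, on data within $\eta$ of the $\lambda_i$ and $b_i$. Then there is no breakdown, and for all $j,k$
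\[
\|\wt q_k-q_k\|\lesssim\eta,\qquad |\wt\nu_k-\nu_k|\lesssim\eta\nu_k,\qquad
\|\wt L-L\|\lesssim\eta,\qquad \|(\wt T-T)e_j\|\lesssim\eta\|Te_j\| .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

Thus all Cholesky pivots of the Pick matrix $P$, and all columns of its inverse Cholesky factor, are computed to high relative accuracy, whatever the value of $\cond P$.

\begin{theorem}\label{thm:forward}
Let $(A,B,C)$ be $\kappa$-tame and $\eta$ small. Run the \SDAb{} with unit roundoff at most $\eta$, with errors at most $\eta$ in $W$, $W^{-1}$, the $\lambda_i$, $A_s$ and $B$, and with error at most $\eta\|C\|$ in $C$. For the equation actually passed to Step~3, suppose that the returned $\wt Z_1$ either is within $\eta$ of the stabilizing solution, or is positive semi-definite with residual norm at most $\eta$. Then
\[
\|\wt X-X\|\lesssim\eta\|X\|,\qquad\text{and, if $p\ge1$,}\qquad \|\wt K-K\|\lesssim\eta\|K\| .
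\]
\end{theorem}

\begin{proof}
The computed $B_u$ and $B_s$ have errors $\lesssim\eta$. By Lemma~\ref{lem:round}, so do $F$, $\wh B$ and $\wh C/s$, and $\|\wt S-S\|\lesssim\eta\|S\|$. The triple $(F,s\wh B,\wh C/s)$ is $\kappa^c$-stable by Theorem~\ref{thm:bal}, and hence so is the computed one. Lemma~\ref{lem:stable} gives $\|Z\|\lesssim s^2$ and $\|\wt Z-Z\|\lesssim\eta s^2$, where $s\lesssim1$. If $C=0$, these bounds hold with $s=0$.

Let $p\ge1$. Including the rounding errors of the products in \eqref{eq:X}, the errors in $X$ and $K$ are $\lesssim\eta\|S\|^2$ and $\lesssim\eta\|S\|$. Theorem~\ref{thm:bal} turns these into the stated bounds.

Let $p=0$. Then $J=0$, $\|S\|\lesssim1$ and $\|X\|\lesssim1$, and the error in $X$ is $\lesssim\eta s^2$. By \eqref{eq:care}, $s^2\lesssim\|C\|^2\le2\|A\|\|X\|+\|B\|^2\|X\|^2\lesssim\|X\|$.
\end{proof}

For relative accuracy $\varepsilon$, Steps 1, 2 and 4 thus need only $\bigO(\log(\kappa/\varepsilon))$ bits. The iterates of the \dSDAt{} are positive semi-definite by construction. After balancing, a small residual therefore certifies them, however they were truncated.

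\begin{corollary}\label{cor:cond}
Let $(A,B,C)$ be $\kappa$-tame and $\eta$ small. If $\|\Delta A\|,\|\Delta B\|\le\eta$ and $\|\Delta C\|\le\eta\|C\|$, then the perturbed stabilizing solution exists and
\[
\|X(A+\Delta A,B+\Delta B,C+\Delta C)-X\|\lesssim\eta\|X\| .
\]
In the setting of Theorem~\ref{thm:growth}, the relative condition number of $X$ with respect to $(A,B,C)$ is therefore at most $(\kappa/(\sigma\delta))^c$, with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Let $D=\Lambda\oplus A_s$ and $D'=W^{-1}(A+\Delta A)W$. The resolvent of $D$ has norm $\lesssim1$ on $\Omega\cap\{\re z\ge0\}$, and hence so does that of $D'$. The spectral projectors $E_i'$ of $D'$ for the discs around the $\lambda_i$ are then within $\lesssim\eta$ of $E_i=e_ie_i^{\TT}$. Let $E_0$ and $E_0'$ be the complementary projectors, and $N=\sum_{i=0}^pE_i'E_i$. We have $\|N-I\|\lesssim\eta$ and $E_i'N=NE_i$. So $N^{-1}D'N=\Lambda'\oplus A_s'$ with $\Lambda'$ diagonal.

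This is a $\kappa^c$-regular splitting of the perturbed triple, within $\lesssim\eta$ of the original one. In exact arithmetic, the \SDAb{} maps it to the perturbed solution. Theorem~\ref{thm:forward} applies to that run.
\end{proof}

We can now remove all assumptions on the data, apart from a normalization.

\begin{theorem}\label{thm:main}
There is a randomized algorithm with the following property. Let $n\ge2$, $\|A\|,\|B\|,\|C\|\le1$ and $0<\varepsilon<1/2$. The algorithm performs $\bigO(n^3\log^2(n/\varepsilon))$ floating-point operations with $\bigO(\log^4(n/\varepsilon)\log n)$ bits of precision, and returns a matrix $\wt X$. With probability $1-\bigO(1/n)$, there are complex matrices $A'$ and $B'$ such that $X'=X(A',B',C)$ exists and
\[
\|A'-A\|\le\varepsilon,\qquad\|B'-B\|\le\varepsilon,\qquad\|\wt X-X'\|\le\varepsilon\|X'\| .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:eig} with $\delta=\varepsilon/2$, so that $\cond W\le\kappa_0:=64n^{2.5}/\varepsilon$. Scale $W$ by a power of two to have $1\le\|W\|_F\le4$. Let $\xi$ be the largest power of two not exceeding $\varepsilon/(2n\kappa_0)$. For $i=1,\dots,n$ in turn, move $\re D_{ii}$ to the nearest nonzero multiple of $\xi$ not yet used. At most $n$ multiples are excluded, so each move is at most $n\xi$. Call the result $D'$, and put $A'=WD'W^{-1}$. Then $\|A'-A\|\le\varepsilon$. After ordering the unstable eigenvalues first, $A'$ is $(n/\varepsilon)^c$-regular.

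Draw $\Gamma$ independently, as in case (i) of Theorem~\ref{thm:growth}, and put $B'=B+\sigma\Gamma$ with $\sigma=\varepsilon/(2n^2)$. By Markov's inequality, $\|\Gamma\|_F^2\le2n^3$ except with probability $1/n$, and then $\|B'-B\|\le\varepsilon$. By Theorem~\ref{thm:growth} with $\delta=1/n$, the triple $(A',B',C)$ is $\kappa$-tame for some $\kappa=(n/\varepsilon)^c$, except with probability $1/n$.

Take $\eta=\varepsilon\kappa^{-c}$ with $c$ large enough. Compute $W^{-1}$ by Householder QR and run the \SDAb{} on $(A',B',C)$, using \eqref{eq:sda} in Step~3. By Lemma~\ref{lem:sda}, the hypotheses of Theorem~\ref{thm:forward} are met with $\bigO(n^3\log(n/\varepsilon))$ operations and $\bigO(\log^2(n/\varepsilon))$ bits. That theorem gives $\|\wt X-X'\|\le\varepsilon\|X'\|$. The overall cost and precision are dominated by Lemma~\ref{lem:eig}.
\end{proof}

\begin{remark}
For $a,t>0$ we have $X(A/a,\,tB/\sqrt a,\,C/(t\sqrt a))=X(A,B,C)/t^2$. For general nonzero data, take $a=\max\{\|A\|,\|B\|\|C\|\}$ and $t=\sqrt a/\|B\|$. The backward errors in Theorem~\ref{thm:main} then become $\|A'-A\|\le\varepsilon a$ and $\|B'-B\|\le\varepsilon\|B\|$. The perturbed system has the same number of inputs as the given one.
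\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}\label{ex:one}
Let $A=\diag(1,2,\dots,n)/n$, let $B$ be real standard Gaussian, and let $\|C\|\le1$. This is an equispaced analogue of the unstable part of the experiment in \cite{GCLL2}. The matrix $A$ is $n$-regular, and Stirling's formula gives
\[
\mu=\frac12\max_{1\le j\le n}\binom{n+j}{j}\binom nj=n^{\bigO(1)}(1+\sqrt2)^{2n},
\]
with the maximum near $j=n/\sqrt2$. By Theorems~\ref{thm:growth} and~\ref{thm:size}, with probability at least $1-1/n$,
\[
n^{-c}(1+\sqrt2)^{4n/m}\le\|X\|\le n^{c}(1+\sqrt2)^{4n/m}.
\]

Now replace $G$ by $G+\eta I$ with $0<\eta\le1$, and let $X_\eta$ be the new solution. Testing the equation with a dominant unit eigenvector of $X_\eta$ gives $\eta\|X_\eta\|^2\le2\|X_\eta\|+1$, so $\|X_\eta\|\le3/\eta$. Thus $\|X_\eta-X\|\ge\|X\|/2$ as soon as $\eta\ge6/\|X\|$. For fixed $m$, a normwise backward error bound on $G$ is of no use without $\Omega(n)$ bits.

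On the same event, the condition number with respect to $(A,B,C)$ is at most $n^c$, by Corollary~\ref{cor:cond}. The \SDAb{} attains relative error $\varepsilon$ in both $X$ and $K$ with $\bigO(\log^2(n/\varepsilon))$ bits.
\end{example}

\begin{example}
Tameness cannot be replaced by regularity in Corollary~\ref{cor:cond}. Keep $A$ and $C$, and let $B_0=[e,\,0]\in\mathbb R^{n\times2}$, where $e$ is the vector of ones. This triple is $n$-regular. Its solution is that of a single-input problem, so $\|X(A,B_0,C)\|\ge n^{-c}\mu^2$.

For $B=B_0+\sigma\Gamma$, Theorems~\ref{thm:growth} and~\ref{thm:size} give $\|X(A,B,C)\|\le(n/\sigma)^{c}\mu$ with probability at least $1-1/n$. For $\sigma=\mu^{-1/(2c)}$ this bound is $n^c\mu^{3/2}$. So an exponentially small perturbation of $B_0$ removes almost all of the solution. This is why Theorem~\ref{thm:main}, which covers every input, perturbs $B$.
\end{example}

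\section{Conclusions}\label{sec:concl}

A CARE with many unstable modes and few inputs can be exponentially ill-conditioned in $G$. If the spectral splitting of $A$ is polynomially conditioned, it is nevertheless polynomially conditioned in $(A,B,C)$ for most $B$ near any given one. In that case the generator recursion computes an accurate balancing, and doubling is left with a well-conditioned stable problem. Together with randomized diagonalization, this gives a solver which is mixed stable for all normalized inputs in polylogarithmic precision.

The precision in Theorem~\ref{thm:main} is dictated by the eigensolver, so advances such as \cite{Col} may lower it. Sharp exponents for the growth factor, and the behavior of the \SDAb{} in double precision, remain to be studied.

\appendix

\section{Proof of Theorem~\ref{thm:growth} in Case (ii)}\label{app:real}

We work on the event where \eqref{eq:der} holds for real $\Delta$ and $\Delta'$. Rescaling the rows of $\Upsilon_k$ changes neither $\Theta_k$ nor the derivatives of $\log\tau_k$. These rows are left eigenvectors of the real matrix $A$ for simple eigenvalues. After rescaling them by factors of modulus $\asymp1$, we may assume that conjugate eigenvalues have conjugate rows, and real eigenvalues have real rows.

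First suppose that $\{\lambda_1,\dots,\lambda_k\}$ is closed under conjugation. Then $\overline{\Upsilon}_k=\Pi\Upsilon_k$ and $\overline\Lambda=\Pi\Lambda\Pi$ for a symmetric permutation matrix $\Pi$. Consider the complex linear involution
\[
\iota(U,V)=(\Pi V^{\TT},\,U^{\TT}\Pi).
\]
Transposing $\Lambda\mathcal P+\mathcal P\overline\Lambda=UV$ shows that $\mathcal P\circ\iota=\Pi\mathcal P^{\TT}\Pi$. So $\det\mathcal P$ is invariant under $\iota$.

The fixed points of $\iota$ are the pairs $(E,E^{\TT}\Pi)$. For real $\Delta$ we have $d(\Delta)=(\Upsilon_k\Delta,(\Upsilon_k\Delta)^{\TT}\Pi)$, so the base point $d(B)$ is fixed. Moreover, every fixed pair is $d(\Delta_1)+\mathrm i\,d(\Delta_2)$ with real $\Delta_1,\Delta_2$ of norm $\lesssim\|E\|$: solve $\Upsilon_k(\Delta_1+\mathrm i\Delta_2)=E$ with the right inverse. By \eqref{eq:der}, $\phi'$ and $\phi''$ have norm $\lesssim1$ on the fixed directions.

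Let $N=N^{\TT}$ in Lemma~\ref{lem:id}. At the base point $V=U^{\TT}\Pi$, so $(\Lambda UN)^{\TT}\Pi=NV\Lambda^{\HH}$, and $d_2$ is fixed. By the invariance of $\phi$,
\[
\phi''[d_1,d_2]=\phi''\big[\tfrac12(d_1+\iota d_1),\,d_2\big],\qquad
\phi'[d_3]=\phi'\big[\tfrac12(d_3+\iota d_3)\big].
\]
All directions on the right are fixed. As $M$ is arbitrary, \eqref{eq:id} gives $\|\Theta_kN\Theta_k^{-1}\|\lesssim\|N\|$ on $\Omega$ for symmetric $N$.

Every matrix unit is symmetric or a product of two symmetric matrices of norm one, because $e_ae_b^{\TT}=e_ae_a^{\TT}(e_ae_b^{\TT}+e_be_a^{\TT})$ for $a\ne b$. Conjugation by $\Theta_k$ is multiplicative and linear, and there are $m^2\lesssim1$ matrix units. So the bound extends to all $N$, and $\cond\Theta_k\lesssim1$ on $\Omega$.

If $\{\lambda_1,\dots,\lambda_k\}$ is not closed under conjugation, then $\{\lambda_1,\dots,\lambda_{k-1}\}$ is, since conjugate eigenvalues are adjacent. We conclude from $\Theta_k=\Theta_{k-1}\beta_k$ and $\|\beta_k^{\pm1}\|\le1+\alpha_k^2/r\lesssim1$ on $\Omega$. \qed

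\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

Let $\nu_k'$, $q_k'$ and $\beta_k'$ be formed exactly from the computed row $\wt g_k^{(k)}$ and the exact $\lambda_k$. The scalars $\alpha_k$, $(\lambda_i+\bar\lambda_k)^{-1}$ and $(\lambda_j-\lambda_k)^{-1}$ have modulus $\asymp1$ and are computed with errors $\lesssim\eta$. The standard bounds for inner products and vector additions \cite{Hig} give $\|\wt q_k-q_k'\|\lesssim\eta$ and $|\wt\nu_k-\nu_k'|\lesssim\eta\nu_k'$. They also give one number $\eta_1\lesssim\eta$ such that, as long as no pivot row vanishes,
\begin{equation}\label{eq:local}
\begin{gathered}
\|\wt g_i^{(1)}-b_i\|\le\eta_1\|b_i\|,\qquad
\|\wt g_i^{(k+1)}-\wt g_i^{(k)}\beta_k'(\lambda_i)\|\le\eta_1\|\wt g_i^{(k)}\|,\\
\|\wt h_j^{(k)}-\beta_k'(\lambda_j)^{-1}\wt h_j^{(k-1)}\|\le\eta_1\|\wt h_j^{(k-1)}\| .
\end{gathered}
\end{equation}
By \eqref{eq:beta}, $\|\beta_k'(\lambda_i)^{-1}\|\le\chi:=1+2\kappa^2$ for $i\ne k$. Put $\eta_2=8p\rho\chi\eta_1$. Since $\rho\le\kappa$ and $\eta$ is small, we have $\eta_2\lesssim\eta$ and $6p\rho\eta_2\le1$.

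\medskip\noindent\emph{Backward error for \eqref{eq:g}.}
By induction on $i$, we construct rows $b_i'$ with $\|b_i'-b_i\|\le\eta_2\|b_i\|$, for which the exact recursion has the pivot rows $\wt g_i^{(i)}$. Suppose that $b_1',\dots,b_{i-1}'$ have been found. For $k<i$ their product is $\Theta_k'=\beta_1'\cdots\beta_k'$, and $\cond\Theta_k'(\lambda_i)\le4\rho$ by Lemma~\ref{lem:pert}. Define
\[
y_i^{(k)}=\wt g_i^{(k)}\,\Theta_{k-1}'(\lambda_i)^{-1}\qquad(1\le k\le i).
\]
By \eqref{eq:local},
\[
\|y_i^{(k+1)}-y_i^{(k)}\|\le\eta_1\|\wt g_i^{(k)}\|\,\chi\,\|\Theta_{k-1}'(\lambda_i)^{-1}\|\le4\rho\chi\eta_1\|y_i^{(k)}\| .
\]
Hence
\begin{equation}\label{eq:y}
\|y_i^{(k)}-b_i\|\le\big((1+4\rho\chi\eta_1)^k-1\big)\|b_i\|\le\eta_2\|b_i\| .
\end{equation}
The choice $b_i'=y_i^{(i)}$ completes the induction, with the same $\eta_2$ at every step. As $b_i'\ne0$, the pivot row $\wt g_i^{(i)}$ does not vanish.

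\medskip\noindent\emph{Forward error for \eqref{eq:g}.}
Write $\Theta=\Theta_{k-1}(\lambda_i)$ and $\Psi=\Theta^{-1}\Theta_{k-1}'(\lambda_i)$. Then
\[
\wt g_i^{(k)}-g_i^{(k)}=(y_i^{(k)}-b_i)\Theta\Psi+g_i^{(k)}(\Psi-I).
\]
By \eqref{eq:interp} and \eqref{eq:mp}, $\|b_i\|\|\Theta\|\le\rho\|g_i^{(k)}\|$. With \eqref{eq:y} and Lemma~\ref{lem:pert}, we obtain
\[
\|\wt g_i^{(k)}-g_i^{(k)}\|\le(2+6p)\rho\eta_2\|g_i^{(k)}\|\lesssim\eta\|g_i^{(k)}\| .
\]
The case $i=k$ gives the claims on $q_k$ and $\nu_k$. Since $\|g_i^{(k)}\|\le\|b_i\|\lesssim1$, \eqref{eq:LT} gives $\|\wt L-L\|\lesssim\eta$.

\medskip\noindent\emph{Forward error for \eqref{eq:h}.}
Fix $j$. By the previous step, $\wt h_j^{(j)}$ and $\wt T_{jj}$ have relative errors $\lesssim\eta$, and $\|\beta_k'(\lambda_j)^{-1}-\beta_k(\lambda_j)^{-1}\|\lesssim\eta$ for $k>j$. As $\|\beta_k(\lambda_j)\|\le1$, \eqref{eq:local} becomes
\[
\beta_k(\lambda_j)\wt h_j^{(k)}=\wt h_j^{(k-1)}+f_k,\qquad \|f_k\|\le\eta_3\|\wt h_j^{(k-1)}\|,
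\]
with one number $\eta_3\lesssim\eta$. Put $\Phi_j=I$, $\Phi_k=\beta_{j+1}(\lambda_j)\cdots\beta_k(\lambda_j)$ and $x_k=\Phi_k\wt h_j^{(k)}$. By \eqref{eq:mp},
\[
\|x_k-x_{k-1}\|=\|\Phi_{k-1}f_k\|\le\rho^2\eta_3\|x_{k-1}\| .
\]
Since $p\rho^2\eta_3\le1$, we get $\|x_k-x_j\|\le2p\rho^2\eta_3\|x_j\|$, and so $\|x_k-h_j^{(j)}\|\lesssim\eta\|h_j^{(j)}\|$. The exact vectors satisfy $\Phi_kh_j^{(k)}=h_j^{(j)}$. Therefore
\[
\|\wt h_j^{(k)}-h_j^{(k)}\|\lesssim\eta\,(\cond\Phi_k)\,\|h_j^{(k)}\|\lesssim\eta\|h_j^{(k)}\| .
\]
Finally, $\|h_j^{(k)}\|\le\|\wh B_u\|\|Te_j\|\lesssim\|Te_j\|$ by Lemma~\ref{lem:alg}. So \eqref{eq:LT} gives $|\wt T_{kj}-T_{kj}|\lesssim\eta\|Te_j\|$ for every $k$, which proves the last claim. \qed

\end{document}
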